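# The price of multi-resolution false discovery exceedance control under sign-flipping

Claude

*Autonomous unpublished manuscript*

## Abstract

Hemerik (2025) proposed a resampling method with multi-resolution False Discovery eXceedance (FDX) control: with probability at least $1-\alpha$, the false discovery proportion (FDP) is at most $\gamma$ at the rejection threshold and at every stricter one. In simulations, the method is nearly as powerful as Romano-Wolf, which targets a single threshold. This paper determines the worst-case difference for two-sided one-sample t-tests with all sign flips, for fixed $\alpha\le 1/2$ and $\gamma\in(0,1)$. We measure it by a margin added to the standardized Romano-Wolf critical values.

For every dataset with $m$ hypotheses, Hemerik's method rejects at least as much as Romano-Wolf with margin $\sqrt{2\log\log m}+O(1)$. No multi-resolution procedure that thresholds the same statistics can improve this margin by more than an additive constant, even if the null and non-null data are independent. With Gaussian multipliers instead of signs, the sharp margin is $\sqrt{\log\log m}+O(1)$. If the non-null data may depend arbitrarily on the null data, the sign-flipping margin remains sufficient, and threshold procedures need it even for basic FDX control. Hemerik's method can then have error probability arbitrarily close to 1. The additive constants are large, and the lower bounds are asymptotic in $m$.

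*keywords:* Concentration inequality; False discovery exceedance; Iterated logarithm; Lower bound; Sign-flipping; Simultaneous inference

## 1 Introduction

When many hypotheses are tested, it is common to tolerate a small fraction of false positives among the rejections. This fraction is the *False Discovery Proportion* (FDP). A procedure has *FDX control* if its FDP exceeds $\gamma$ with probability at most $\alpha$. The standard resampling method for this purpose is the step-down *Romano-Wolf* procedure (Korn et al., 2004; Romano and Wolf, 2007). Its critical values are quantiles of the $k$-th largest resampled statistic, for $k=1,2,\dots$

Hemerik (2025) introduced the stronger requirement of *multi-resolution* FDX control. The bound $\gamma$ must then hold simultaneously for all thresholds that are at least as strict as the chosen one. He gave a method with this property and found in simulations that it loses little power compared with Romano-Wolf. He concluded that simultaneity often comes almost for free.

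### 1.1 Open challenges

Two questions remain. The first is how much power the method can lose under an unfavourable dependence structure, and whether a better method could avoid that loss. The second concerns validity. Hemerik's proof requires the null statistics to be invariant *conditionally* on the non-null statistics. His simulations showed no failure under ordinary invariance, and he suggested that the conditional assumption could be dropped or substantially weakened.

Earlier work does not settle these questions. Critical values can be made simultaneous by dividing $\alpha$ by $m$ (Genovese and Wasserman, 2006), or by calibrating a confidence envelope with permutations (Meinshausen, 2006; Hemerik et al., 2019). These approaches give validity, but do not identify the unavoidable loss. Iterated logarithms appear in the envelopes of Meah et al. (2023), where the ordered p-values come from independent tests. Regarding validity, Delattre and Roquain (2015) gave a numerical example in which an oracle version of Romano-Wolf slightly exceeds its level.

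### 1.2 Contributions of this paper

We study two-sided one-sample t-tests with the full group of sign flips and $\alpha\le1/2$. Our first result holds for every dataset without ties. The number of rejections of Hemerik's method lies between that of Romano-Wolf and that of Romano-Wolf with its $k$-th critical value raised by $\sqrt{2\log\log k}+O(1)$.

Our main result shows that this margin is sharp up to an additive constant. We construct data that satisfy Hemerik's assumptions and have the following two properties with high probability. Romano-Wolf with margin $\sqrt{2\log\log m}-O(1)$ rejects all $m^{1-o(1)}$ false hypotheses. Yet the FDP is close to 1 at some threshold with only $m^{o(1)}$ rejections. A multi-resolution procedure has to stop before that threshold, however it is calibrated. With i.i.d. normal data we obtain the same phenomenon for the margin $\sqrt{\log\log m}-O(1)$, which is sharp for Gaussian multiplier resampling.

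A variant of the construction shows that conditional invariance cannot be dropped from Hemerik's theorem. Without it, threshold procedures need the margin $\sqrt{2\log\log m}-O(1)$ even for basic FDX control.

The difficulty in the upper bound is that the $k$-th largest resampled statistic is not a convex function of the signs, so the usual concentration inequalities do not apply. We show that the expected average of the $k$ largest statistics exceeds the median of the $k$-th largest by at most a constant. That average is convex.

Several tools have precedents. Arlot et al. (2010) used concentration to study resampled thresholds. Boucheron and Thomas (2012) studied order statistics of independent samples. Kozbur (2021) compared the $k$-th largest Gaussian coordinate with a random one among the top $k$, to prove anticoncentration. We borrow the idea of comparing a random field with a noisy copy (see Chatterjee, 2014) and the familiar union bound over scales (see Howard et al., 2021).

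Section 2 defines the procedures. Section 3 gives the upper bound and Section 4 the lower bounds. Section 5 discusses their scope. The main proofs are in Appendix A.

## 2 Setting and notation

The data $X$ form an $n\times m$ matrix with nonzero columns $X_1,\dots,X_m$. For $g\in\{-1,1\}^n$, the matrix $gX$ is obtained by multiplying row $l$ by $g_l$. Hypothesis $\mathcal H_i$ states that the distribution of $X_i$ is invariant under all such sign flips. Let $\mathcal N$ and $\mathcal F$ index the true and the false hypotheses. Put $v_i=X_i/\|X_i\|$ and
$$T_i(gX)=|\langle v_i,g\rangle|,\qquad T_i=T_i(X).$$
The statistic $T_i$ is an increasing function of the absolute one-sample t-statistic. Throughout, $\alpha\in(0,1/2]$ and $\gamma\in(0,1)$.

We write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation over $g$, with $X$ fixed. Put $Y_i=|\langle v_i,g\rangle|$, so that $\mathbb E^*Y_i^2=1$. Under *sign-flipping*, $g$ is uniform on $\{-1,1\}^n$. We also consider *Gaussian multipliers*, where $g\sim N(0,I_n)$. Order statistics are decreasing: $T_{(1)}\ge\dots\ge T_{(m)}$, and likewise for $Y$.

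### 2.1 Invariance assumptions

The following assumptions are those of Hemerik (2025), specialized to sign flips.

**Assumption 2.1.** The distribution of the array $(T_i(gX): i\in\mathcal N,\ g\in\{-1,1\}^n)$ does not change when a fixed sign flip is applied to $X$.

**Assumption 2.2.** The same is true given $(T_i:i\in\mathcal F)$.

Both hold if the null columns are jointly invariant and independent of the other columns. Hemerik also assumes that there are no accidental ties. The distributions in our lower bounds have Lebesgue densities, so they satisfy this too.

### 2.2 Rejection sets and procedures

Let $R(t,gX)=|\{i:Y_i>t\}|$ and $R(t)=|\{i:T_i>t\}|$, and define
$$FDP(t)=\frac{|\{i\in\mathcal N:T_i>t\}|}{R(t)\vee1}.$$
A *threshold procedure* chooses any data-dependent $\hat q$ and rejects the hypotheses with $T_i>\hat q$. It has *basic* FDX control if $\mathbb P\{FDP(\hat q)\le\gamma\}\ge1-\alpha$. It has *multi-resolution* FDX control if
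$$\mathbb P\{FDP(t)\le\gamma\text{ for all }t\ge\hat q\}\ge1-\alpha.$$

Hemerik's single-step threshold is
$$q=\min\{t:\mathbb P^*(s_g\le t)\ge1-\alpha\},\qquad s_g=\sup\Big\{t:\frac{R(t,gX)}{R(t)\vee1}>\gamma\Big\}.$$
His sequential threshold satisfies $q_{\lim}\le q$. With sign-flipping, both have multi-resolution FDX control under Assumption 2.2 and his no-ties assumption (Hemerik, 2025, Theorems 3.1 and 4.1).

To define Romano-Wolf, put
$$c_k=\min\{t:\mathbb P^*(Y_{(k)}\le t)\ge1-\alpha\},\qquad k(j)=\lfloor\gamma j\rfloor+1.$$
Given a sequence $\delta=(\delta_k)$, *Romano-Wolf with margin $\delta$* rejects the hypotheses with the $r(\delta)$ largest statistics, where
$$r(\delta)=\max\big\{0\le r\le m:\ T_{(j)}>c_{k(j)}+\delta_{k(j)}\text{ for all }1\le j\le r\big\}.$$
A number $\delta$ stands for a constant sequence. Margin 0 gives Algorithm 4.1 of Romano and Wolf (2007) with single-step critical values.

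## 3 A margin that is always sufficient

Let $\kappa=2$ for sign-flipping and $\kappa=1$ for Gaussian multipliers. Define
$$\delta_k^+=\sqrt{\kappa\log\log(k\vee e)}+\sqrt{2\kappa\log(3/\alpha)}+22.$$
This margin depends neither on $m$ nor on $n$. The next theorem makes no assumption on the distribution of $X$.

**Theorem 3.1.** *For either resampling scheme and every dataset,*
$$\mathbb P^*\big\{Y_{((k-1)\vee1)}\le c_k+\delta_k^+\text{ for all }1\le k\le m\big\}\ge1-\alpha,\tag{1}$$
*and $r(\delta^+)\le R(q)$. If $T_1,\dots,T_m$ are distinct, then moreover $R(q)\le r(0)$.*

The proof rests on the following inequality for the averages $A_j=j^{-1}(Y_{(1)}+\dots+Y_{(j)})$.

**Proposition 3.2.** *For either resampling scheme, if $\mathbb P^*(Y_{(k)}\le c)\ge1/2$, then*
$$\mathbb E^*A_j\le c+17+\sqrt{2\log(k/j)},\qquad1\le j\le k.$$

For $j=k$, the proposition lets us replace an order statistic by a convex function of $g$. For $j=1$, it shows that the first $k$ critical values occupy an interval of length $O(\sqrt{\log k})$. Hence only $O(\sqrt{\log k})$ resolutions need separate protection. The largest of that many sub-Gaussian fluctuations with variance factor $\kappa$ is at most about $\sqrt{\kappa\log\log k}$.

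*Remark 3.1.* The proof also allows the first term of $\delta_k^+$ to be replaced by $\sqrt{2\kappa\log((c_1-c_k)\vee1)}$. The margin therefore stays bounded when the relevant critical values stay within a bounded distance of the maxT threshold $c_1$.

Applying (1) to the null columns gives a validity statement that does not need Assumption 2.2.

**Corollary 3.3.** *Use sign-flipping and suppose Assumption 2.1 holds. With probability at least $1-\alpha$, simultaneously for all $\gamma\in(0,1)$ and all $1\le j\le r(\delta^+)$, at most $\gamma j$ true hypotheses have $T_i\ge T_{(j)}$.*

*Proof.* Use a superscript $\mathcal N$ for quantities computed from the null columns only. Then $c_k^{\mathcal N}\le c_k$, and $c_k^{\mathcal N}$ is unchanged by sign flips of $X$. By Assumption 2.1 and (1),
$$\mathbb P\{\forall k\le|\mathcal N|:T^{\mathcal N}_{(k)}\le c_k^{\mathcal N}+\delta_k^+\}=\mathbb E\,\mathbb P^*\{\forall k\le|\mathcal N|:Y^{\mathcal N}_{(k)}\le c_k^{\mathcal N}+\delta_k^+\}\ge1-\alpha.$$
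The event on the left does not involve $\gamma$. On it, at most $k(j)-1\le\gamma j$ null statistics exceed $c_{k(j)}+\delta^+_{k(j)}$. For $j\le r(\delta^+)$, that value is smaller than $T_{(j)}$. ∎

## 4 Lower bounds

### 4.1 The price of simultaneity

The following theorem matches Theorem 3.1 for both resampling schemes.

**Theorem 4.1.** *Let $\epsilon\in(0,1)$. Consider either $\kappa=2$ with sign-flipping, or $\kappa=1$ with either resampling scheme. There is a constant $C=C(\alpha,\epsilon)$ for which the following holds, with*
$$\delta^-=\sqrt{\kappa\log\log m}-C.$$
*For all sufficiently large $m$, there are a sample size $n$ and a distribution of $X$ such that $|\mathcal F|\ge m^{1-\epsilon}$ and, with probability at least $1-\epsilon$, both of the following occur:*

1. *Romano-Wolf with margin $\delta^-$ rejects every false hypothesis.*
2. *There is a threshold $t$ with $R(t)\le m^\epsilon$ and $FDP(t)\ge1-\epsilon$.*

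*The distribution has a density and independent rows. Its null columns are jointly invariant and independent of the other columns, so Assumption 2.2 holds. For $\kappa=1$, the rows are i.i.d. multivariate normal with unit variances and nonnegative correlations.*

Take $\epsilon<1-\gamma$. By part 2, any procedure with multi-resolution FDX control under this distribution satisfies
$$\mathbb P\{R(\hat q)>m^\epsilon\}\le\alpha+\epsilon.$$
This applies to $q$, to $q_{\lim}$ and to every valid improvement of them. It even applies to thresholds chosen with knowledge of $\mathcal N$.

The construction uses $(\log m)^{1/2-o(1)}$ independent blocks of null statistics. Their maxima lie near equally spaced levels, and lower blocks are much larger than higher ones. Each critical value effectively needs to protect against only a few blocks. A simultaneous guarantee must protect against all of them. The constant 2 arises because a maximum of sign-flipped statistics can have twice the variance that is possible for Gaussian statistics.

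*Remark 4.1.* With sign-flipping and any margin in $[0,\delta^-]$, Romano-Wolf has $\mathbb P(FDP>\gamma)\le\alpha+\epsilon$ in this example, so it is a fair benchmark. To see this, let $r'$ be the smallest integer with $r'-|\mathcal F|>\gamma r'$. If all false hypotheses are rejected and the FDP exceeds $\gamma$, there are at least $r'$ rejections. At least $k(r')$ null statistics then exceed $c_{k(r')}\ge c^{\mathcal N}_{k(r')}$. Since $r'$ is not random, invariance shows that this has probability at most $\alpha$.

### 4.2 The price of dropping conditional invariance

If the non-null columns may depend on the null columns, they can make a procedure stop at the resolution where the null statistics are unusually large.

**Theorem 4.2.** *Use sign-flipping. Let $\epsilon\in(0,1)$, and let $\delta^-$ be as in Theorem 4.1 with $\kappa=2$. For all sufficiently large $m$, there are an $n$ and a distribution of $X$ with a density such that Assumption 2.1 holds and*
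$$\mathbb P\Big\{FDP(t)\ge1-\epsilon\text{ for every }t\text{ with }R(t)\ge\min\{R(q),r(\delta^-)\}\Big\}\ge1-\epsilon.$$
*In particular, with probability at least $1-\epsilon$, both $FDP(q)$ and $FDP(q_{\lim})$ are at least $1-\epsilon$.*

The rows are not independent in this example. Together, the results show that three different guarantees have the same worst-case price.

**Corollary 4.3.** *Use sign-flipping, and consider any one of the following requirements:*

1. *multi-resolution FDX control under Assumption 2.2;*
2. *basic FDX control under Assumption 2.1;*
3. *multi-resolution FDX control under Assumption 2.1.*

*Let $\delta_m^*$ be the infimum of the constants $\delta$ such that, for every $n$, some threshold procedure meets the requirement and always makes at least $r(\delta)$ rejections. For fixed $\alpha$ and $\gamma$,*
$$\delta_m^*=\sqrt{2\log\log m}+O(1)\qquad\text{as }m\to\infty.$$

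*Proof.* Romano-Wolf with the constant margin $\delta_m^+$ has nonincreasing critical values, so it is a threshold procedure. By Corollary 3.3 it meets all three requirements. The lower bounds follow from Theorems 4.1 and 4.2 with $\epsilon<\min\{1/2,1-\gamma\}$. ∎

## 5 Discussion

These results make precise the observation that multi-resolution control is almost free. For sign-flipped t-tests, the required margin is unbounded but grows very slowly. Hemerik's single-step method already attains the best possible worst-case margin, up to an additive constant. Other methods can still be more powerful on particular datasets.

The results describe the worst case and do not predict power in typical applications. We have not optimized the constant 22, which dominates $\delta_k^+$ at realistic sizes. The examples need extremely many hypotheses, with large clusters of nearly identical variables. The lower bounds concern procedures that threshold the given statistics, as in the definition of multi-resolution control, and do not cover procedures that rank the hypotheses differently. We have not determined the sharp margin for two-sample permutation tests.

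## A Proofs of results

We use two standard facts. Let $f:\mathbb R^n\to\mathbb R$ be convex and 1-Lipschitz, and let $\kappa$ be as in Section 3. Then
$$\operatorname{Var}^*f(g)\le\kappa,\qquad\mathbb P^*\{f(g)>\mathbb E^*f(g)+x\}\le e^{-x^2/(2\kappa)}\quad(x\ge0).\tag{2}$$
For normal $g$, these are Theorems 3.20 and 5.6 of Boucheron et al. (2013). For signs, let $g^l$ be $g$ with coordinate $l$ flipped. Their Theorems 3.1 and 5.3 give variance at most $v/2$ and upper tail at most $e^{-x^2/v}$, provided that $\sum_l(f(g)-f(g^l))_+^2\le v$ for all $g$. We may take $v=4$, because $f(g)-f(g^l)\le2|d_l|$ for a subgradient $d$ at $g$, and $\|d\|\le1$.

Each $A_j$ is a maximum of linear functions of $g$ whose coefficient vectors have norm at most 1. So (2) applies to $A_j$.

### A.1 Proof of Proposition 3.2

*Overview of the proof.* We compare $g$ with a noisy copy $g'$. Statistics far above $c$ under $g$ mostly stay above $c$ under $g'$. Viewed from $g'$, each of them must have made an unlikely jump. This bounds a quantile of $Y_{(j)}$. Step 2 turns the quantile bound into a bound on the mean.

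*Step 1.* Fix $j\le k$ and note that $c\ge0$. Put
$$y=3+\sqrt{2\log(k/j)},\qquad t=c+6+y,\qquad\rho=(c+3)/t\in(0,1).$$
For signs, obtain $g'$ by flipping each coordinate of $g$ independently with probability $(1-\rho)/2$. For Gaussian multipliers, let $g'=\rho g+\sqrt{1-\rho^2}\,g''$, with $g''$ an independent copy of $g$. In both cases $(g,g')$ and $(g',g)$ have the same distribution. Write
$$Z_i=\langle v_i,g\rangle,\quad Z_i'=\langle v_i,g'\rangle,\quad\eta_i=Z_i'-\rho Z_i,\quad\eta_i'=Z_i-\rho Z_i'.$$
Hoeffding's inequality, or the normal tail bound, gives
$$\mathbb P^*(|\eta_i|\ge x\mid g)\le2e^{-x^2/2},\qquad\mathbb P^*(|\eta_i'|\ge x\mid g')\le2e^{-x^2/2}.$$

Suppose $|Z_i|>t$ and $|\eta_i|\le3$. Then $|Z_i'|>\rho t-3=c$, and
$$|\eta_i'|=|(1-\rho^2)Z_i-\rho\eta_i|\ge(1-\rho)t-3=y.$$
Hence $Y_{(j)}>t$ implies at least one of three events.

* More than half of the $j$ indices with the largest $|Z_i|$ have $|\eta_i|>3$, where ties are broken by index. By Markov's inequality given $g$, this has probability at most $4e^{-9/2}$.
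* At least $k$ indices have $|Z_i'|>c$. This has probability at most $1/2$.
* Fewer than $k$ indices have $|Z_i'|>c$, and at least $j/2$ of them have $|\eta_i'|\ge y$. By Markov's inequality given $g'$, this has probability at most $4(k/j)e^{-y^2/2}\le4e^{-9/2}$.

Since $1/2+8e^{-9/2}<3/5$, we obtain
$$\mathbb P^*\big\{Y_{(j)}\le c+9+\sqrt{2\log(k/j)}\big\}\ge2/5.\tag{3}$$

*Step 2.* For $2\le i\le k$, put $h=\lfloor i/2\rfloor$ and $M=2A_{2h}-A_h$. Then $M$ is the average of $Y_{(h+1)},\dots,Y_{(2h)}$. For $i=1$, put $h=1$ and $M=A_1$. In both cases $h\ge i/3$ and $Y_{(i)}\le M\le Y_{(h)}$.

By (2), the standard deviation of $M$ is at most $3\sqrt2$. By Cantelli's inequality, $\mathbb P^*(M\le z)\ge2/5$ therefore implies $\mathbb E^*M\le z+3\sqrt2\sqrt{3/2}<z+5.2$. Applying (3) with index $h$ gives
$$\mathbb E^*Y_{(i)}\le c+14.2+\sqrt{2\log(3k/i)}.$$
Now average over $i\le j$. Concavity of the square root and $j!\ge(j/e)^j$ yield
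$$\mathbb E^*A_j\le c+14.2+\sqrt{2\log(3ek/j)}\le c+17+\sqrt{2\log(k/j)}.\qquad∎$$

### A.2 Proof of Theorem 3.1

*Step 1: grouping the critical values.* Write $a_j=\mathbb E^*A_j$, which is nonincreasing in $j$, and $k^-=(k-1)\vee1\ge k/2$. Since $\alpha\le1/2$, Proposition 3.2 applies with $c=c_k$. It gives
$$a_{k^-}\le c_k+19,\qquad a_1\le c_k+17+\sqrt{2\log k}.$$
Define $\ell(k)=\lfloor(a_1-c_k-19)_+\rfloor$. Then
$$\ell(k)\le\sqrt{2\log k},\qquad a_{k^-}\le a_1-\ell(k)\le c_k+20.\tag{4}$$
Since $a_1\le c_1+17$, we also have $\ell(k)\le c_1-c_k$. Using this bound below gives Remark 3.1.

*Step 2: proof of (1).* For each value $\ell$ taken by $\ell(\cdot)$, let $k_\ell$ be the smallest $k$ with $\ell(k)=\ell$. Put
$$x_\ell=\sqrt{2\kappa\log(3/\alpha)}+\sqrt{2\kappa\log(\ell\vee1)}.$$
By (2) and $\log(3/\alpha)\ge1$, the probability that $A_{k_\ell^-}>a_{k_\ell^-}+x_\ell$ for some $\ell$ is at most
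$$\frac\alpha3\Big(2+\sum_{\ell\ge2}\frac{e^{-2\sqrt{\log\ell}}}{\ell}\Big)\le\frac\alpha3\Big(2+\int_0^\infty e^{-2\sqrt u}\,du\Big)=\frac{5\alpha}6.$$
Outside this event, (4) gives, for every $k$ and with $\ell=\ell(k)$,
$$Y_{(k^-)}\le A_{k_\ell^-}\le a_1-\ell+x_\ell\le c_k+20+x_\ell\le c_k+\delta_k^+.$$
The last inequality uses $2\log(\ell\vee1)\le\log2+\log\log(k\vee e)$ and $\sqrt{\kappa\log2}<2$.

*Step 3: comparison of the procedures.* The ratio in the definition of $s_g$ exceeds $\gamma$ at $u$ exactly when $Y_{(k(R(u)))}>u$. That ratio is a right-continuous step function, so
$$q\le t\iff\mathbb P^*\big\{Y_{(k(R(u)))}\le u\text{ for all }u\ge t\big\}\ge1-\alpha.\tag{5}$$

Suppose $r=r(\delta^+)\ge1$, and put $t=c_{k(r)}+\delta^+_{k(r)}<T_{(r)}$. Work on the event in (1). Let $u\ge t$ and $j=R(u)$. If $j\ge r$, then $Y_{(k(j))}\le Y_{(k(r))}\le t\le u$. If $j<r$, then $k(j)\ge k(j+1)^-$ gives
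$$Y_{(k(j))}\le c_{k(j+1)}+\delta^+_{k(j+1)}<T_{(j+1)}\le u.$$
By (5), $q\le t$, and hence $R(q)\ge r$.

Finally, suppose the $T_i$ are distinct and $1\le j\le R(q)$. Choose $u\in[q,T_{(j)})$ with $R(u)=j$. By (5), $c_{k(j)}\le u<T_{(j)}$. Thus $R(q)\le r(0)$. ∎

### A.3 Proof of Theorem 4.1

*Overview of the proof.* Step 1 builds blocks of null statistics, with one construction for each value of $\kappa$. Step 2 assembles the hypotheses. Step 3 bounds the critical values and Step 4 derives the two claims. These steps use discrete data for $\kappa=2$ and a limiting normal model for $\kappa=1$. Step 5 passes to the distributions in the theorem.

Let $L$ be a large integer. Limits refer to $L\to\infty$ until Step 5. Put
$$w=\lceil\log L\rceil,\quad J=\lfloor L/w\rfloor,\quad\Lambda=\lceil e^{20Lw^2}\rceil,\quad\theta=\sqrt{2\kappa\log L},\quad t_j=2L-j.$$

*Step 1: the blocks.* We construct blocks $j=1,\dots,L$, each containing $\Lambda^{o(L)}$ statistics. We also construct independent variables $\xi_j\ge0$ and an event $\Omega$ with $\mathbb P(\Omega)\to1$, such that the following hold.

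* **(B1)** On $\Omega$, for every $j$, we have $\xi_j\le w$, and the maximum of block $j$ is within 1 of $t_j+\xi_j$.
* **(B2)** On $\Omega$, for all $j$ and $\Delta\in\{1,\dots,L\}$, at most $\Lambda^\Delta$ statistics of block $j$ exceed $t_j-\Delta$.
* **(B3)** $\mathbb P(\xi_j\ge x)\le2e^{-x^2/4}$ for $x\ge0$, and $\mathbb P(\max_{2\le j\le J}\xi_j>\theta-1)\to1$.

*Step 1a: the case $\kappa=2$.* Attach an independent uniform sign $\sigma_l$ to each row $l$. Put $H_j=t_j+w\le3L$. Give block $j$ its own set of
$$n_j=H_j^2+H_jt_j=2H_j^2-wH_j$$
rows, so that $n=\sum_jn_j\ge2L^3$. For every subset $I$ of these rows with $|I|=H_j^2$, the block has a column with entries $\sigma_l1\{l\in I\}$. Its statistic is $|\sum_{l\in I}\sigma_l|/H_j$. The block has at most $2^{18L^2}=\Lambda^{o(L)}$ columns.

Let $D_j$ be the sum of the $n_j$ signs, and put $\xi_j=|D_j|/H_j$. Hoeffding's inequality gives the tail bound in (B3). Hence $\Omega=\{\max_j\xi_j\le w\}$ has probability tending to 1.

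For $\tau=\pm1$, let $I_\tau$ be the set of rows of the block with $\sigma_l=\tau$. On $\Omega$ we have $|I_\tau|=(n_j+\tau D_j)/2\le H_j^2$. Moreover,
$$\tau\sum_{l\in I}\sigma_l=|I_\tau|-|I_\tau\,\triangle\,I|.\tag{6}$$
The maximum of (6) over $I$ is attained when $I\supseteq I_\tau$, and equals $2|I_\tau|-H_j^2=H_jt_j+\tau D_j$. So the block maximum is $t_j+\xi_j$, which proves (B1).

If the statistic of $I$ exceeds $t_j-\Delta$, then (6) gives $|I_\tau\triangle I|<H_j(w+\Delta)\le6Lw\Delta$ for some $\tau$. There are at most $2(n_j+1)^{6Lw\Delta}$ such sets. For large $L$ we have $n_j+1\le e^{3w}$, which proves (B2).

For the rest of (B3), let $\bar\Phi$ be the standard normal tail function. The tail of a standardized sum of $N$ uniform signs is asymptotic to $\bar\Phi(z)$ when $z\to\infty$ and $z=o(N^{1/6})$ (Feller, 1968, Section VII.6). Uniformly in $j$,
$$\frac{\theta-1}{\sqrt{n_j/H_j^2}}=\sqrt{2\log L}-2^{-1/2}+o(1).$$
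Thus, for large $L$,
$$\mathbb P(\xi_j>\theta-1)\ge\bar\Phi\big(\sqrt{2\log L}-\tfrac12\big)\asymp\frac{e^{\sqrt{(\log L)/2}}}{L\sqrt{\log L}}.\tag{7}$$
Multiplied by $J-1$, this tends to infinity. Independence gives (B3).

*Step 1b: the case $\kappa=1$.* Let all $W_j$ and $U_{ji}$ be independent standard normal variables. Block $j$ consists of the $N_j=\lceil e^{wt_j^2/2}\rceil=\Lambda^{o(L)}$ statistics
$$\big|\sqrt{1-1/w}\,W_j+U_{ji}/\sqrt w\big|,\qquad1\le i\le N_j.$$
Put $\xi_j=\sqrt{1-1/w}\,|W_j|$. The tail bound in (B3) is immediate. Since $(\theta-1)/\sqrt{1-1/w}=\sqrt{2\log L}-1+o(1)$, inequality (7) holds as well, and (B3) follows.

Each of $\max_iU_{ji}/\sqrt w$ and $\max_i(-U_{ji})/\sqrt w$ lies outside $[t_j-1,t_j+1]$ with probability at most
$$N_je^{-w(t_j+1)^2/2}+\exp\big\{-N_j\bar\Phi(\sqrt w(t_j-1))\big\}=O(e^{-L}).$$
So the conclusions of (B1) hold with probability tending to 1.

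If $\xi_j\le w$, a statistic can exceed $t_j-\Delta$ only if $|U_{ji}|/\sqrt w>t_j-\Delta-w$. The expected number of such $i$ is at most
$$2N_je^{-w(t_j-\Delta-w)_+^2/2}\le4e^{wt_j(\Delta+w)}\le4e^{4Lw^2\Delta}.$$
By Markov's inequality and a union bound over $j$ and $\Delta$, the conclusion of (B2) holds with probability tending to 1. Let $\Omega$ be the event on which both conclusions hold.

*Step 2: the hypotheses.* Choose $b\ge2$ such that
$$\sum_{l\ge0}2e^{-(b-1+l)^2/4}\le\alpha/2,\qquad2\bar\Phi(b)\le\epsilon/2,$$
and put $C=3b+3$. Define $K_1=1$ and $K_j=2\Lambda^{2j-1}$ for $j\ge2$. Define $S_0=0$ and $S_j=\lceil K_{j+1}/\gamma\rceil$ for $j\ge1$. We use three types of hypotheses.

* Every statistic of block $j$ is repeated $\Lambda^{2j}$ times. These hypotheses are true.
* There are $S_L$ false hypotheses, divided into $L$ groups. The first $j$ groups together have $S_j$ members.
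* There are at least $\Lambda S_L$ further true hypotheses, called *fillers*. For $\kappa=2$, their columns have $\sigma_1$ in the first row and zeros elsewhere, so their statistics equal 1. For $\kappa=1$, their statistics equal $|W_1|$. On $\Omega$, they are below $L$ in both cases.

With exactly $\Lambda S_L$ fillers, the number of hypotheses is $m_L=\Lambda^{2L+o(L)}$. Given $m$, take the largest $L$ with $m_L\le m$, and add fillers to reach $m$. Since $\log m_L\sim40L^2w^2\sim\log m_{L+1}$, we have
$$m=\Lambda^{2L+o(L)},\qquad|\mathcal F|=m^{1-o(1)},\qquad\log\log m=2\log L+O(\log\log L).$$
In particular $\sqrt{\kappa\log\log m}=\theta+o(1)$. For large $m$, it follows that
$$0\le\delta^-\le\theta-3b-2,\qquad\theta\le w<J-1.\tag{8}$$

Group $j$ receives the signal $\mu_j=t_j+2b+\delta^-$.

For $\kappa=2$, let $e_1=(1,\dots,1)/\sqrt n$, and fix a unit vector $e_2\perp e_1$. A false hypothesis with signal $\mu\in(0,4L]$ has the column
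$$\frac\mu{\sqrt n}\,e_1+\sqrt{1-\frac{\mu^2}n}\;e_2.\tag{9}$$
Its observed statistic is $\mu$. Its resampled statistic is at most $|\langle e_1,g\rangle|+|\langle e_2,g\rangle|$, whatever $\mu$ is.

For $\kappa=1$, the statistics of group $j$ equal $|\mu_j+W_0|$, where $W_0$ is one further independent standard normal variable. The full observed vector then has the form $|\boldsymbol\mu+Z|$ with $Z\sim N(0,\Sigma)$, for a correlation matrix $\Sigma$ with nonnegative entries. Until Step 5, the resampled vector is an independent copy of $|Z|$.

*Step 3: the critical values.* By (B2), on $\Omega$ the number of statistics from blocks $i<j$ that exceed $t_j$, counting repetitions, is at most
$$\sum_{i<j}\Lambda^{2i}\Lambda^{j-i}<K_j.\tag{10}$$
By (B1) and (B3), the probability that $\Omega$ holds and some block $i\ge j$ reaches $t_j+b$ is at most
$$\sum_{i\ge j}\mathbb P(\xi_i\ge b-1+i-j)\le\alpha/2.$$

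In both constructions, the resampling distribution of the null statistics equals their sampling distribution, for every realization of the data. By Markov's inequality, all resampled non-null statistics are below $L$ with probability at least $1-2/L$. Finally, on $\Omega$ all null statistics are below $3L$. So for large $L$,
$$\mathbb P^*\big\{Y_{(K_j)}<t_j+b\text{ and }Y_{(1)}<3L\big\}>1-\alpha,\qquad1\le j\le L.\tag{11}$$

*Step 4: the two claims.* With probability at least $1-\epsilon/2-o(1)$, the following hold together.

* **(E1)** $c_{K_j}<t_j+b$ for all $j\le L$.
* **(E2)** For all $j$, the statistics of group $j$ lie in $(t_j+b+\delta^-,\ t_j+3b+\delta^-)$.
* **(E3)** For some $2\le j\le J$, at least $\Lambda^{2j}$ null statistics exceed $t_j+3b+\delta^-$.
* **(E4)** Fewer than $K_{2J}$ null statistics are at least $t_J$.

Indeed, (E1) follows from (11). Condition (E2) always holds for $\kappa=2$, and holds on $\{|W_0|<b\}$ for $\kappa=1$. Condition (E3) follows from (B1), (B3) and (8). For (E4), apply (10) with $j=2J$, and note that on $\Omega$ the blocks $i\ge2J$ have maxima at most $t_{2J}+w+1<t_J$.

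Assume (E1)–(E4). Let $r$ be any rank such that $T_{(r)}$ is at least the smallest non-null statistic. Let $j\le L$ be the smallest index with $r\le S_j$, or $j=L$ if there is none. By (E2), $T_{(r)}>t_j+b+\delta^-$. Since $r>S_{j-1}$, we have $k(r)\ge K_j$. Then (E1) gives $T_{(r)}>c_{k(r)}+\delta^-$. This proves claim 1.

For claim 2, take $j$ from (E3) and put $t=t_j+3b+\delta^-$. By (E2), at most $S_{j-1}\le3\Lambda^{2j-1}/\gamma$ non-null statistics exceed $t$. Therefore
$$FDP(t)\ge1-\frac3{\gamma\Lambda}.\tag{12}$$
Further, $t>t_J$. By (E2) and (8), the groups beyond $2J$ lie below $t_J$. With (E4), this gives
$$R(t)\le K_{2J}+S_{2J}=\Lambda^{O(J)}=m^{o(1)}.$$

*Step 5: passing to continuous data.* Fix a sufficiently large $m$. Conditions (E1)–(E4) describe an open set of observed statistics and critical values.

For $\kappa=2$, add independent uniform noise on $[-\eta,\eta]$ to all entries of $X$. The unperturbed matrix takes finitely many values and has no zero column. So all $T_i(gX)$ and all $c_k$ change by uniformly vanishing amounts as $\eta\to0$. For small enough $\eta$, conditions (E1)–(E4) persist whenever they held before. The perturbed matrix has a density and independent rows. Its null columns are jointly invariant and independent of the others. The other columns have positive sums, so their hypotheses are indeed false.

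For $\kappa=1$, let the rows be i.i.d. normal with mean $\boldsymbol\mu/\sqrt n$ and covariance matrix $(1-1/n)\Sigma+I_m/n$. This distribution has the structure stated in the theorem. Let $n\to\infty$ with $m$ fixed. The observed statistics converge in distribution to $|\boldsymbol\mu+Z|$. In probability, the Gram matrix of $v_1,\dots,v_m$ converges to $\Sigma$, and $\max_{i,l}|v_{il}|\to0$.

Hence the resampling distribution of $(\langle v_i,g\rangle)_{i\le m}$ converges weakly, in probability, to $N(0,\Sigma)$. This is immediate for Gaussian multipliers and follows from Lindeberg's theorem for signs. By the portmanteau theorem, (11), and thus (E1), holds with probability tending to 1. The same theorem carries over the probability bound for (E2)–(E4). Taking $n$ large finishes the proof. ∎

### A.4 Proof of Theorem 4.2

Keep the null columns and the number of false hypotheses from the construction for $\kappa=2$. Let $j$ be the first index in $\{2,\dots,J\}$ with $\xi_j>\theta-1$, or $j=2$ if there is none. In (9), give $S_{j-1}$ of the false hypotheses the signal $4L$, and give the others the signal $1/2$. Assumption 2.1 holds, because the null columns are unchanged. Inequality (11) also holds, because its proof does not depend on the signals.

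Put $t^*=t_j+b+\delta^-$, which is below $3L$. With probability tending to 1, at least $\Lambda^{2j}$ null statistics exceed $t^*$, as in (E3). We work on this event. The arguments below use only strict inequalities for the statistics, so they survive the perturbation in Step 5 above, which provides a density.

First, we show $q\le t^*$. If $t_j+b\le u<3L$, then $R(u)\ge S_{j-1}$, so $k(R(u))\ge K_j$. On the event in (11), we thus have $Y_{(k(R(u)))}\le u$ for these $u$. The same holds for $u\ge3L$, since $Y_{(1)}<3L$. By (5), $q\le t_j+b\le t^*$.

Second, we show $r(\delta^-)\ge R(t^*)$. For ranks $r\le S_{j-1}$, we have $T_{(r)}>3L>c_1+\delta^-\ge c_{k(r)}+\delta^-$. For $S_{j-1}<r\le R(t^*)$, we have $T_{(r)}>t^*>c_{K_j}+\delta^-\ge c_{k(r)}+\delta^-$.

Third, the FDP is close to 1 at every $t\le t^*$. If $3/4\le t\le t^*$, then $S_{j-1}$ false hypotheses and at least $\Lambda^{2j}$ true hypotheses are rejected, so (12) holds. If $t<3/4$, all fillers are rejected, so $FDP(t)\ge\Lambda/(\Lambda+1)$.

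Now let $R(t)\ge\min\{R(q),r(\delta^-)\}$. By the first two observations, $R(t)\ge R(t^*)$. So $t$ and $\min\{t,t^*\}$ give the same rejections. By the third observation, $FDP(t)\ge1-\epsilon$ for large $m$. ∎
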